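# Sharp rates for log-concave deconvolution by information projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for deconvolving a log-concave density on $\mathbb R^d$, in Kullback–Leibler and in squared Hellinger loss. The noise law is known and the density lies under a fixed exponential envelope. The density may vanish, jump and have unknown support. For ordinary smooth noise of order $\nu$ with $d+4\nu>3$, the rate is $n^{-2/(d+1+4\nu)}$, with no logarithmic factor. For super smooth noise of order $\beta$, it is $(\log n)^{-1/\beta}(\log\log n)^{-2}$ in every dimension. The lower bounds use a local regularity condition on the noise in the first case and a moment condition in the second. Over the larger class of unimodal densities, the first rate is unchanged when $d\ge2$, while the second becomes $(\log n)^{-1/\beta}$. These rates are attained by relaxed information projections, which always exist, are positive, and impose no shape constraint.

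*Keywords:* Deconvolution, Log-concavity, Information projection, Kullback–Leibler divergence, Super-resolution

*AMS classifications:* Primary 62G07; secondary 62C20, 41A30, 52A20

## 1 Introduction

Suppose that we observe
$$Y_i=X_i+\epsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
where all variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have a known characteristic function $\Phi$. We want an estimator of $f$ that is itself a density. Its error is measured by
$$\Delta(f;g)=\int f\log(f/g)\ \ge\ H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Bigot and Van Bellegem (2006) constructed such an estimator by matching deconvolved wavelet coefficients within an exponential family. They built on Csiszár (1975), Barron and Sheu (1991) and Koo and Chung (1998). Their theory requires $\log f$ to be bounded on a known interval, a setting in which $\Delta$ behaves like the squared $L^2$ distance. Their examples point to a harder problem. Four of their five test densities (uniform, exponential, Laplace and Gaussian) are log-concave, and each of these has zeros or unbounded support.

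Our aim is to find how well such densities can be deconvolved, and whether information projection achieves this. Call $f$ *unimodal* if all the sets $\{f>u\}$ are convex, and put
$$\mathcal U_d(M)=\{f\text{ a unimodal density}:\ f(x)\le Me^{-|x|/M}\},\qquad \mathcal L_d(M)=\{f\in\mathcal U_d(M):\ \log f\text{ is concave}\}.$$
Every log-concave density belongs to some $\mathcal L_d(M)$, and a single $M=M(d)$ serves for all isotropic ones (Kim and Samworth, 2016). Following Fan (1991), we distinguish two types of noise.

**Assumption 1.1** *Ordinary smooth noise of order $\nu>0$:*

*(i) $|\Phi(\xi)|\ge c(1+|\xi|)^{-\nu}$ for all $\xi$.*

*(ii) For some unit vector $e$ and some real $\chi_0\in C_c^\infty$ equal to $1$ near the origin, the function*
$$I(\xi)=\int\frac{|\mathbb E[\chi_0(\epsilon-y)\exp(i\xi\cdot\epsilon)]|^2}{\mathbb P(|\epsilon-y-e|\le1/2)}\,dy\qquad(0/0=0)$$
*is bounded, and is $O(|\xi|^{-2\nu})$ in a conic neighbourhood of $e$.*

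**Assumption 1.2** *Super smooth noise of order $\beta>0$:*

*(i) $|\Phi(\xi)|\ge c\exp(-C|\xi|^\beta)$ for all $\xi$.*

*(ii) $|\Phi(\xi)|\le C\exp(-c|\xi|^\beta)$ for all $\xi$, and $|\epsilon|$ has a finite moment of some positive order.*

Parts (ii) are needed only for lower bounds. Assumption 1.1 holds for gamma noise, for $\Phi(\xi)=(1+|\xi|^2)^{-\nu/2}$, which includes Laplace noise, and for independent Laplace coordinates, where $\nu=2d$. To check (ii) in these examples, write the expectation as a convolution with $\Phi$ for bounded $y$, and integrate by parts for large $y$, coordinatewise in the last example. Assumption 1.2 covers Gaussian and Cauchy noise.

For $M$ large enough, we obtain the following minimax rates, up to constant factors, for both $\Delta$ and $H^2$.

| | Assumption 1.1, $d+4\nu>3$ | Assumption 1.2 |
|---|---|---|
| $\mathcal L_d(M)$ | $n^{-2/(d+1+4\nu)}$ | $(\log n)^{-1/\beta}(\log\log n)^{-2}$ |
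| $\mathcal U_d(M)$ | $n^{-2/(d+1+4\nu)}$, for $d\ge2$ | $(\log n)^{-1/\beta}$ |

The condition $d+4\nu>3$ holds whenever the noise has a square integrable density. The factor $(\log\log n)^{-2}$ comes from super-resolution. Near a steep edge of $f$, positivity determines frequencies beyond those that survive the noise, and the information projection recovers them without knowing where the edge is.

To our knowledge, no minimax rate for log-concave deconvolution was previously available. Without noise, the squared Hellinger rate is $n^{-4/5}$ for $d=1$ and, up to logarithms, $n^{-2/(d+1)}$ for $d\ge2$ (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). From this literature we borrow level sets for upper bounds and spherical caps for lower bounds. With noise, Jongbloed and van der Meulen (2009) estimate a concave distribution function, and Brunel, Klusowski and Yang (2021) estimate a convex support.

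Special cases of our polynomial exponent occur in edge problems. These include the change-point problem of Neumann (1997) for $d=1$, and Radon inversion in Candès and Donoho (2002) for $d=2$, $\nu=1/2$. For functions of bounded variation in white noise, with $d\ge2$, del Álamo and Munk (2019) obtain the slower squared $L^2$ rate $n^{-1/(d+2\nu)}$, up to logarithms. Super-resolution by maximum entropy was analysed for sparse objects by Donoho, Johnstone, Hoch and Stern (1992). Our logarithmic gain is related to the logarithmic rate of polynomial approximation under an exponential weight (Lubinsky, 2006; Bizeul and Klartag, 2025).

Section 2 introduces the test functions and Section 3 the estimators. The theorems are stated in Section 4 and proved in Section 5. The appendix contains the auxiliary lemmas, including the one on super-resolution.

## 2 Test functions for deconvolution

We write $B$ for the closed unit ball, $|K|$ for volume, and $\mathcal F\phi(\xi)=\int\phi(x)e^{-i\xi\cdot x}dx$. The *spectrum* of $\phi$ is the support of $\mathcal F\phi$. A *dyadic* number is an integer power of $2$. Constants $c,C$ may depend on $d$, $M$ and the noise law, and $n$ is always large.

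Under Assumption 1.1, put
$$h=n^{-2/(d+1+4\nu)},\qquad b=\nu+(d-3)/4,\qquad\text{so that }n^{-1/2}=h^{1+b}.$$
Under Assumption 1.2, put $h=1/\Omega$ with $\Omega=(c_0\log n)^{1/\beta}$. Here $c_0>0$ is so small that
$$\int_{|\xi|\le\Omega}|\Phi|^{-2}\le n^{1/4}.\tag{2.1}$$
In both cases, $\ell=\log(1/h)$ and $R=\ell^2$.

Define $\phi^\dagger$ by $\mathcal F\phi^\dagger=\mathcal F\phi/\Phi$, whenever this ratio is in $L^1\cap L^2$. The density of $Y_1$ is at most $M$, so
$$\mathbb E\phi^\dagger(Y_1)=\int\phi f,\qquad \mathbb E\phi^\dagger(Y_1)^2\le M\|\phi^\dagger\|_2^2.\tag{2.2}$$
Under Assumption 1.1(i), the last quantity is at most $C\|\phi\|_{H^\nu}^2$, where $H^\nu$ is the Sobolev space.

A *dictionary* is a finite family of such functions $\phi_\lambda$, called atoms, together with numbers $v_\lambda$ and integers $m_\lambda$ such that
$$\|\phi_\lambda\|_{H^\nu}\le Cv_\lambda,\qquad 3\le m_\lambda\le n/2,\qquad\sum_\lambda e^{-m_\lambda}\le C.$$
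For each $\lambda$, split the sample into $m_\lambda$ equal blocks, discarding any remainder. Let $\hat\alpha_\lambda$ be a median of the block averages of $\phi_\lambda^\dagger(Y_i)$. Its noise level is $\tau_\lambda=v_\lambda\sqrt{m_\lambda/n}$.

### 2.1 Convex sets in dimension $d\ge2$

Let $k\le R$ be a positive integer and let $r\in[h,1]$ be dyadic. By Bronshtein (1976), the nonempty compact convex subsets of $kB$ have an $r$-net $\mathcal N(k,r)$ in the Hausdorff metric with
$$\log\#\mathcal N(k,r)\le C_d(k/r)^{(d-1)/2}.$$
Mollifying the indicator of $K+2rB$ gives a function $\phi_{K,r}$ with $1_{K+rB}\le\phi_{K,r}\le1_{K+3rB}$, whose derivatives of order $j$ are $O(r^{-j})$.

The atoms of type $(k,1)$ are the $\phi_{K,1}$ with $K\in\mathcal N(k,1)$. For $r<1$, the atoms of type $(k,r)$ are the differences $\phi_{K,r}-\phi_{K',2r}$. Here $K\in\mathcal N(k,r)$ and $K'\in\mathcal N(k,2r)$ are within $r$ and $2r$, respectively, of a common convex set $L\subset kB$. Such a difference vanishes on $L$ and outside $L+8rB$.

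Each atom of type $(k,r)$ is thus supported on a set of volume at most $Ck^dr$. By interpolation between integer Sobolev norms, we obtain a dictionary with
$$v_\lambda=k^{d/2}r^{1/2-\nu},\qquad m_\lambda=\lceil(2C_d+3)(k/r)^{(d-1)/2}\rceil,\qquad \tau_\lambda\le Ck^dh(h/r)^b.\tag{2.3}$$

### 2.2 Wavelets in dimension $d=1$

On the line, a union bound over all locations would cost a logarithm. To avoid it, we first locate two extreme quantiles, using half of the sample.

Let $S$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $S_{x,r}(y)=S((y-x)/r)S(|y|-R)$. Call the cell $[x,x+r]$ *heavy* if the average of $S_{x,r}^\dagger(Y_i)$ over the first half of the sample exceeds $h$.

Start from $a_r=0$ for the dyadic $r\in(R/2,R]$. Given $a_{2r}$, let $a_r$ be the smallest $x\in r\mathbb Z$ such that $|x-a_{2r}|\le3r$ and $[x,x+r]$ is heavy. If there is none, put $a_r=a_{2r}+3r$. Let $\hat a=a_r$ for the dyadic $r\in[h,2h)$. The mirror image of this procedure gives a point $\hat a'$ for the right tail.

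Take a compactly supported orthonormal wavelet $\psi$ with more than $\nu+1$ continuous derivatives. The atoms are the functions $\psi((\cdot-x)/r)$ for dyadic $r\in[h,1]$ and $x\in r\mathbb Z\cap[-R,R]$, together with the corresponding scaling functions at $r=1$. Set
$$v_\lambda=r^{1/2-\nu},\qquad m_\lambda=\Big\lceil3\log\Big(3+\frac{r+\operatorname{dist}(x,\{\hat a,\hat a'\})}{h}\Big)\Big\rceil.$$
Then $\sum e^{-m_\lambda}\le C\sum_r(h/r)^3\le C$ and $\tau_\lambda=h(h/r)^b\sqrt{m_\lambda}$. The $\hat\alpha_\lambda$ are computed from the second half of the sample.

## 3 Estimation by information projection

### 3.1 A relaxed projection

Let $p(x)=\min\{1,(R/|x|)^{d+1}\}$. For a bounded function $\theta$, put
$$f_\theta=p\,e^{\theta-A(\theta)},\qquad A(\theta)=\log\int pe^\theta.$$
Let $(\Theta,\|\cdot\|)$ be a finite-dimensional normed space or a Hilbert space, mapped linearly and continuously into the bounded functions. Let $\hat\alpha$ be a continuous linear form on $\Theta$, which estimates $\theta\mapsto\int\theta f$. The estimator is
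$$\hat f=f_{\hat\theta},\qquad\hat\theta\in\arg\max_{\theta\in\Theta}\ \{\hat\alpha(\theta)-A(\theta)-\|\theta\|^2\}.\tag{3.1}$$
The objective is concave and continuous, and it tends to $-\infty$ at infinity, so $\hat f$ exists. Without the penalty, (3.1) would be the usual moment-matching information projection, which need not exist. Relaxations of this kind, and bounds like the following one, appear in Dudík, Phillips and Schapire (2007).

**Lemma 3.1** *Let $Z=\sup_{\|\theta\|\le1}|\hat\alpha(\theta)-\int\theta f|$. For every $\theta\in\Theta$,*
$$\Delta(f;\hat f)+\tfrac12\|\hat\theta\|^2\le\Delta(f;f_\theta)+2\|\theta\|^2+Z^2.$$

PROOF: By (3.1), $\Delta(f;\hat f)-\Delta(f;f_\theta)\le Z(\|\theta\|+\|\hat\theta\|)+\|\theta\|^2-\|\hat\theta\|^2$. Apply Young's inequality. □

### 3.2 Choice of the family

For *ordinary smooth noise*, $\Theta$ is the space of coefficient vectors for the dictionary of Section 2.1 or 2.2. We put
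$$\theta(x)=\sum\theta_\lambda\phi_\lambda(x),\qquad\hat\alpha(\theta)=\sum\theta_\lambda\hat\alpha_\lambda,\qquad\|\theta\|=h^{-1/2}\sum\tau_\lambda|\theta_\lambda|.$$
Lemmas 3.1 and A.1 give
$$\mathbb E\Delta(f;\hat f)\le\Delta(f;f_\theta)+\frac2h\Big(\sum\tau_\lambda|\theta_\lambda|\Big)^2+Ch.\tag{3.2}$$
For $d=1$, this holds conditionally on the first half of the sample.

For *super smooth noise*, $\Theta$ consists of the real $L^2$ functions with spectrum in $\Omega B$. We put
$$\hat\alpha(\theta)=\frac1n\sum_i\theta^\dagger(Y_i),\qquad\|\theta\|=n^{-1/4}\|\theta\|_2.$$
Plancherel's identity and (2.1) give
$$\mathbb EZ^2\le n^{-1/4}.\tag{3.3}$$

None of these estimators depends on $M$.

## 4 Asymptotic optimality of the estimators

Below, infima are over all density estimators, and $M_0$ depends only on $d$.

### 4.1 Ordinary smooth noise

**Theorem 4.1** *Let $d+4\nu>3$. Let $\mathcal C=\mathcal L_d(M)$ with $d\ge1$, or $\mathcal C=\mathcal U_d(M)$ with $d\ge2$. Under Assumption 1.1(i), for all large $n$,*
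$$\sup_{f\in\mathcal C}\mathbb E\Delta(f;\hat f)\le Cn^{-2/(d+1+4\nu)}.$$
*Under Assumption 1.1(ii), for $M\ge M_0$ and all large $n$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal C}\mathbb EH^2(f,\tilde f)\ge cn^{-2/(d+1+4\nu)}.$$

**Remark 4.1** The threshold $3$ cannot be lowered for the unimodal class. Take $\Phi=(1+|\xi|^2)^{-\nu/2}$. Mix the uniform law on $B$ with a fraction $n^{-1/2}$ of the uniform law on $2B$. This moves $f$ by order $n^{-1/2}$ in $H^2$, and the law of $Y_1$ by $O(1/n)$ in $\chi^2$ divergence. No rate faster than $n^{-1/2}$ is therefore possible.

We do not determine the rates for $d+4\nu\le3$, or the ordinary smooth rate over $\mathcal U_1(M)$. For $d\ge2$ the dictionary has superpolynomial size, and we make no claim of computational efficiency.

### 4.2 Super smooth noise

**Theorem 4.2** *Let $d\ge1$, and put*
$$\rho_n(\mathcal U_d(M))=(\log n)^{-1/\beta},\qquad\rho_n(\mathcal L_d(M))=(\log n)^{-1/\beta}(\log\log n)^{-2}.$$
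*Let $\mathcal C$ be either class. Under Assumption 1.2(i), for all large $n$,*
$$\sup_{f\in\mathcal C}\mathbb E\Delta(f;\hat f)\le C\rho_n(\mathcal C).$$
*Under Assumption 1.2(ii), for $M\ge M_0$ and all large $n$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal C}\mathbb EH^2(f,\tilde f)\ge c\rho_n(\mathcal C).$$

Thus a single band-limited exponential family is rate optimal over both classes.

## 5 Proof of the theorems

Each upper bound rests on an approximation of $f$ by a function $\delta pe^\theta$, where $\delta=Mh^2$. Note that $f\le\delta p$ outside $RB$, and that $\delta\int p\le Ch^2R^d$. With $D(x,y)=x\log(x/y)-x+y$, the inequality $\log x\le x-1$ gives
$$\Delta(f;f_\theta)\le\int D(f,\delta pe^\theta).\tag{5.1}$$

For $0<u<M$, let $K_u$ be the closure of $\{f>u\}$. Put
$$k_u=\lceil1+M\log(M/u)\rceil,\qquad r_u=h\sqrt{M/u}.$$
Then $K_u\subset k_uB$. If $u>\delta$, we also have $k_u\le R$ and $h<r_u<1$. Define
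$$\theta^+=\int_\delta^M1_{K_u+8r_uB}\,\frac{du}u.$$
The sets in this integral decrease with $u$. Hence $\{\delta e^{\theta^+}>u\}\subset K_u+8r_uB$ for $\delta<u<M$, and $\delta e^{\theta^+}\le M$. Lemma A.3(i) yields
$$\int\delta(e^{\theta^+}-1)\le\int_\delta^M|K_u+8r_uB|\,du\le1+C\int_0^Mk_u^{d-1}r_u\,du\le1+Ch.\tag{5.2}$$

### 5.1 Proof of Theorem 4.1: upper bound for $d\ge2$

Let $f\in\mathcal U_d(M)$ and $u\in(\delta,M)$. Let $r$ be the smallest dyadic number with $r\ge r_u$. Put $\phi_u=\phi_{K,r}$, where $K\in\mathcal N(k_u,r)$ is within $r$ of $K_u$. If $K_u$ is empty, put $\phi_u=0$. Then
$$1_{K_u}\le\phi_u\le1_{K_u+8r_uB}.$$
By approximating $K_u$ at the scales $r,2r,\dots,1$, we write $\phi_u$ as a telescoping sum of atoms. Since $b>0$, (2.3) shows that their weights $\tau_\lambda$ add up to at most $Ck_u^dh(u/M)^{b/2}$.

The function $\theta=\int_\delta^M\phi_u\,du/u$ therefore has coefficients with
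$$\sum\tau_\lambda|\theta_\lambda|\le Ch\int_0^Mk_u^d(u/M)^{b/2}\frac{du}u\le Ch.$$
Moreover, $\delta pe^\theta\ge f$ and $0\le\theta\le\theta^+$. By (5.2),
$$\Delta(f;f_\theta)\le\log\int\delta pe^\theta\le Ch.$$
The result follows from (3.2). □

### 5.2 Proof of Theorem 4.1: upper bound for $d=1$

Let $f\in\mathcal L_1(M)$ have distribution function $G$. Here $b=\nu-1/2>0$.

*The preliminary quantiles.* Let $Q=\{h/2\le G\le2h\}=[q_-,q_+]$. Telescoping over dyadic scales gives $\|S_{x,r}\|_{H^\nu}^2\le C(r^{1-2\nu}+R)$. By (2.2), for $h\le r\le R$, the average that defines heaviness has variance at most $Ch^2(h/r)^b$. Its mean lies between $G(x)-h^2$ and $G(x+r)$.

Call a cell *misclassified* if it lies strictly to the left of $Q$ and is heavy, or lies strictly to the right of $Q$ and is not heavy. For each cell, this has probability at most $C(h/r)^b$.

Suppose that $\operatorname{dist}(a_{2r},Q)\le2r$, which holds at the start. The cells examined at scale $r$ then lie within $6r$ of $Q$. Those disjoint from $Q$ belong to a deterministic family of bounded size. If none is misclassified, the definition of $a_r$ gives $q_--r\le a_r\le q_++r$. Summing over scales,
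$$\mathbb P(\operatorname{dist}(a_r,Q)>r)\le C(h/r)^b.$$
We also have $|\hat a-a_r|\le3r$.

Let $a$ be the point of $Q$ nearest to $\hat a$, and define $a'$ likewise in the right tail. Then $T=(|a-\hat a|+|a'-\hat a'|)/h$ satisfies $\mathbb P(T>t)\le Ct^{-b}$. In particular,
$$\mathbb E\log(3+T)\le C.\tag{5.3}$$
From now on, we condition on the first half of the sample.

*Modification of the tails.* Both $G$ and $1-G$ are log-concave (Bagnoli and Bergstrom, 2005). Thus $f/G$ decreases and $f/(1-G)$ increases on the support. With $w=G(a)/f(a)$, it follows that for $y\ge0$,
$$f(a-y)\le2f(a),\qquad G(a-y)\le G(a)e^{-y/w}.$$
Also $w\ge h/(2M)$, and $1/w\ge\sup_{x\ge a}f(x)\ge c$ by the envelope condition.

Let $g=f$ on $[a,a']$. Put $g(a-y)=f(a)(1+y/w)^{-2}e^{-y}$ for $y>0$, and proceed symmetrically beyond $a'$. Then
$$\int_{-\infty}^aD(f,g)\le G(a)(\log2+2+w)+f(a)w\le Ch,$$
and the same holds on the right. The function $\varphi=\log_+(g/\delta)$ is supported in $[-C\ell,C\ell]$, and
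$$\int D(f,\delta pe^\varphi)\le\int D(f,g)+\delta\int p\le Ch.\tag{5.4}$$

Almost everywhere on $(a,a')$, concavity of $\log G$ gives
$$(\log f)'(x)\le\frac{f(x)}{G(x)}\le\min\Big\{\frac{2M}h,\ \frac{\log(1+2M(x-a)/h)}{x-a}\Big\}.$$
There is a symmetric lower bound. Put $y(x)=h+\operatorname{dist}(x,\{a,a'\})$ and $L(y)=\log(3+y/h)$. Using the explicit form of the tails of $g$, we get, almost everywhere on $\mathbb R$,
$$|\varphi'(x)|\le CL(y(x))/y(x).$$

*Wavelet approximation.* Expand $\varphi$ in the scaling functions and the wavelets $\psi((\cdot-x)/r)$ with dyadic $r\le1$. For $\lambda=(x,r)$, put $y_\lambda=r+y(x)$. A wavelet coefficient is bounded by a multiple of the oscillation of $\varphi$ on the support of the wavelet. Hence
$$|c_\lambda|\le C(r/y_\lambda)L(y_\lambda)^2.$$
Let $\theta$ retain the scaling terms and the wavelet terms with $(r/h)^4\ge y_\lambda/h$. All its nonzero terms belong to the dictionary.

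An omitted wavelet whose support contains $x$ has $r\le Ch(y(x)/h)^{1/4}$, and so $y_\lambda\asymp y(x)$. Therefore
$$|\theta(x)-\varphi(x)|\le C(h/y(x))^{3/4}L(y(x))^2.$$
This is bounded, and its square has integral at most $Ch$. By (5.1), (5.4) and Lemma A.2(iii), $\Delta(f;f_\theta)\le Ch$.

For the wavelets retained at scale $r$, we have $L(y_\lambda)\le CL(r)$, $\sum r/y_\lambda\le CL(r)$ and $m_\lambda\le CL(r)\log(3+T)$. The scaling terms contribute at most $\ell^Cn^{-1/2}\le h$ to $\sum\tau_\lambda|\theta_\lambda|$. Thus
$$\sum\tau_\lambda|\theta_\lambda|\le h+Ch\sqrt{\log(3+T)}\sum_{r\ge h}(h/r)^bL(r)^4\le Ch\sqrt{\log(3+T)}.$$
Now apply (3.2) and (5.3). □

### 5.3 Proof of Theorem 4.1: lower bound

It suffices to treat $\mathcal L_d(M)$. Let $f_*$ be the density proportional to $e^{-V}$, where $V(x)=(|x|-1)_+^2/h^2$.

Choose $N\asymp h^{-(d-1)/2}$ unit vectors $e_j$ in a small fixed neighbourhood of the vector $e$ of Assumption 1.1(ii), separated by a large multiple of $\sqrt h$. For $d=1$, take $N=1$ and omit the variable $y$ below. In the coordinates $x=(1+ht)e_j+\sqrt h\,y$ with $y\perp e_j$, put
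$$u_j(x)=\psi_1(t)\psi_2(y).$$
Here $\psi_1\in C_c^\infty(1,2)$ is nonzero, with $|\mathcal F\psi_1(\lambda)|\le C|\lambda|^{2\nu}$, and $\psi_2$ is a smooth bump in the unit ball. The $u_j$ have disjoint supports and integral zero.

In these coordinates, $V$ converges in $C^2(\{1\le t\le2,\ |y|\le1\})$ to $(t+|y|^2/2)^2$. The Hessian of the limit is positive definite on this compact set. For a small fixed $\varepsilon>0$, all the functions
$$f_*+\varepsilon\sum_j\omega_ju_j,\qquad\omega\in\{0,1\}^N,$$
are therefore log-concave densities. They lie between $c1_B$ and $2f_*$, so they belong to $\mathcal L_d(M_0)$. Changing one $\omega_j$ moves the density by order $h^{(d+1)/2}$ in $H^2$.

We may assume that $\chi_0=1$ on $2r_1B$ and that all $u_j$ are supported in $e+r_1B$, for some fixed $r_1\le1/2$. If $|x-y-e|\le r_1$, then
$$\mathbb Eu_j(x-\epsilon)=\mathbb E[u_j(x-\epsilon)\chi_0(\epsilon-y)],\qquad\mathbb P(|x-\epsilon|\le1)\ge\mathbb P(|\epsilon-y-e|\le1/2).$$
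Integrate over these pairs $(x,y)$ and use Plancherel's identity. The $\chi^2$ divergence between two neighbouring laws of $Y_1$ is then at most
$$C\int\frac{(\mathbb Eu_j(x-\epsilon))^2}{\mathbb P(|x-\epsilon|\le1)}dx\le C\int|\mathcal Fu_j|^2I .$$
After rescaling, the last integral equals
$$h^{(d+1)/2}\iint|\mathcal F\psi_1(\lambda)|^2|\mathcal F\psi_2(\xi')|^2\,I\Big(\frac{\lambda e_j}h+\frac{\xi'}{\sqrt h}\Big)d\lambda\,d\xi'.$$
The function $I$ is even, so $I\le C(h/|\lambda|)^{2\nu}$ where $\sqrt h|\xi'|\le c|\lambda|$. Elsewhere, $I\le C$ and $|\mathcal F\psi_1(\lambda)|^2\le Ch^{2\nu}|\xi'|^{4\nu}$.

The divergence is thus at most $Ch^{2\nu+(d+1)/2}=C/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $cNh^{(d+1)/2}\ge ch$. □

### 5.4 Proof of Theorem 4.2: upper bounds

Fix a radial Schwartz probability density $\kappa$ with spectrum in $B$ and $\kappa(0)>0$. Write $\kappa_h=h^{-d}\kappa(\cdot/h)$.

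**Unimodal densities.** Take $\theta=\kappa_h\star\theta^+\in\Theta$, so that $\|\theta\|_2\le\ell^C$. By Jensen's inequality and (5.2), $\int\delta pe^\theta\le1+Ch$. Since $\log(f/(\delta p))\le\int_\delta^M1_{K_u}du/u$, we also have
$$\int f\log\frac f{\delta pe^\theta}\le M\int_\delta^M\int_{K_u}(1-\kappa_h\star1_{K_u+8r_uB})\,dx\,\frac{du}u.$$
By Lemma A.3(i), the inner integral is at most
$$\int_{|y|>8r_u}\kappa_h(y)\,|K_u\setminus(K_u+y)|\,dy\le Ck_u^{d-1}h^2/r_u.$$
Integrating in $u$ gives $\Delta(f;f_\theta)\le Ch$. Lemma 3.1 and (3.3) complete this case.

**Log-concave densities.** Put $\rho=1/(\Omega\ell^2)$, which has the order of the claimed rate.

*Step 1: reduction.* Since $f\le Mp$, Lemma 3.1 with $\theta=0$ gives
$$\Delta(f;\hat f)+\tfrac12\|\hat\theta\|^2\le\ell+Z^2.$$
By (3.3), the event $Z>1$ contributes $o(\rho)$ to the risk. We therefore assume that $Z\le1$.

The first-order condition in (3.1) reads $\hat\alpha(\phi)-\int\phi\hat f=2\langle\hat\theta,\phi\rangle_\Theta$ for $\phi\in\Theta$. It implies $|\int(f-\hat f)\phi|\le(Z+2\|\hat\theta\|)\|\phi\|$. Hence
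$$\Big|\int(f-\hat f)\phi\Big|\le\exp(-\Omega^{\beta/2})\|\phi\|_2\tag{5.5}$$
for every $\phi\in L^2$ with spectrum in $\Omega B$. It also implies $\int(\hat f-f)\hat\theta\le Z\|\hat\theta\|-2\|\hat\theta\|^2\le Z^2$.

For every bounded function $\theta$, whether or not it lies in $\Theta$,
$$\Delta(f;\hat f)+\Delta(\hat f;f_\theta)=\Delta(f;f_\theta)+\int(f-\hat f)(\theta-\hat\theta).$$
So it suffices to construct $\theta$ such that
$$\Big|\int(f-\hat f)\theta\Big|\le C\rho\qquad\text{and}\qquad\Delta(f;f_\theta)\le C\rho.\tag{5.6}$$

*Step 2: a regular majorant.* Let $F(x)=\sup_yf(y)e^{-|x-y|/\rho}$. Then $\log F$ is concave and $(1/\rho)$-Lipschitz, and $f\le F\le Me^{-|x|/M}$. Since $\{F>u\}\subset K_u+\rho\log(M/u)B$, Lemma A.3(i) gives $\int F\le1+C\rho$. Put
$$K=\{F\ge\delta\},\qquad\varphi=\log_+(F/\delta)\in[0,2\ell],\qquad F_+=\delta pe^\varphi.$$
Then $F_+\ge f$ and $\int F_+\le1+C\rho$. The convex body $K$ lies in $2M\ell B$ and has volume at least $1/(2M)$. It therefore contains a ball of radius $\ell^{-C}$.

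Call $z\in\partial K$ *round* if it lies on a ball of radius $r_0=\Omega^{-1/4}$ contained in $K$. Let $e$ be the outer unit normal at such a point, and write $t=e\cdot(x-z)$. Any supergradient of $\log F$ at $z$ has the form $-se$ with $0\le s\le1/\rho$. Thus $f\le\delta\exp(-st)$. Taking the geometric mean of this bound and the envelope, we get
$$\int f\exp(st_+/2)\le2.\tag{5.7}$$

*Step 3: construction of $\theta$.* We use the numbers $\gamma$ and $\sigma=\Omega^{\gamma-1}$ of Lemma A.4. Take a smooth partition of unity $\chi_i\ge0$ at scale $\sigma$, with $\chi_i$ supported in $x_i+\sigma B$, where the $x_i$ form the lattice $(\sigma/\sqrt d)\mathbb Z^d$. If $\operatorname{dist}(x_i,K)>2\sigma$, put $\theta_i=0$. The other indices are of three kinds:

- *interior*, if $\operatorname{dist}(x_i,\partial K)>2\sigma$;
- *good*, if $i$ is not interior and some round point lies within $3\sigma$ of $x_i$;
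- *bad* otherwise.

To a good index, attach such a round point $z$, with its $e$ and $s$. To an interior or bad index, attach $z=x_i$, any $e$, and $s=0$. Let $\Lambda$ and $\Gamma$ be as in Lemma A.4 for these data.

Let $\kappa_i$ be the probability density obtained by rescaling $\kappa$ by $2/\Lambda$ along $e$ and by $8/\Omega$ across $e$. Its spectrum lies in $\Gamma/2$. Set
$$\theta_i=\kappa_i\star\varphi,\qquad\theta=\sum_i\chi_i\theta_i.$$
There are at most $\Omega^C$ nonzero terms, and $\|\mathcal F\theta_i\|_1\le\Omega^C$. By (5.5) and (5.7), Lemma A.4 applies to each term, with $g=\hat f$. This proves the first half of (5.6).

*Step 4: the approximation error.* By (5.1), Lemma A.2(ii) and convexity,
$$\Delta(f;f_\theta)\le C\rho+3\sum_i\int\chi_i\,D(F_+,\delta pe^{\theta_i}).\tag{5.8}$$
Indices with $\operatorname{dist}(x_i,K)>2\sigma$ contribute nothing. Since $0\le\theta_i\le2\ell$, Lemma A.2(i) bounds each $D$ in (5.8) by $M(\theta_i-\varphi)^2$.

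*Interior indices.* On the support of $\chi_i$, the depth $y(x)=\operatorname{dist}(x,\partial K)$ is at least $\sigma$. Concavity on $K$ and the bounds $0\le\varphi\le2\ell$ give $|\varphi(x+v)-\varphi(x)|\le2\ell|v|/y(x)$ for all $v$. Hence $|\theta_i-\varphi|\le C\ell/(\Omega y)$. By the coarea formula, these indices contribute at most $\ell^C\Omega^{-2}/\sigma=o(\rho)$.

*Bad indices.* There are none when $d=1$. For $d\ge2$, Lemma A.3(ii) shows that the boundary points that are not round have area at most $\ell^Cr_0$. Radial projection from the centre of a largest inscribed ball maps $\partial K$ onto the unit sphere, with bi-Lipschitz constant at most $\ell^C$.

Each bad index thus accounts for an area of at least $\ell^{-C}\sigma^{d-1}$ of such points, with bounded overlap. There are at most $\ell^Cr_0\sigma^{1-d}$ bad indices, and they contribute at most $\ell^Cr_0\sigma=o(\rho)$.

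*Good indices.* Put $U(t)=\varphi(z+\max(t,-5\sigma)e)$. We claim that
$$|\varphi(x)-U(t)|\le\Omega^{-1/4}\quad\text{on }z+5\sigma B.\tag{5.9}$$
For $t>0$, both terms vanish. Let $-5\sigma\le t\le0$, and let $v\perp e$ with $|v|\le\sqrt{r_0\rho}$. The point $z+te+v$ is within $\rho$ of the ball inscribed at $z$. So $\log(F/\delta)$ is concave on this disc, with values in $[-1,2\ell]$. Its oscillation on $|v|\le5\sigma$ is at most $C\ell\sigma/\sqrt{r_0\rho}=C\ell^2\Omega^{\gamma-3/8}$, which proves (5.9).

Put $s'=\max(s,\Omega/\ell)$, so that $\Lambda\asymp\ell s'$. On $[-5\sigma,0]$, the function $U$ is concave, with $-s\le U'\le2\ell/r_0\le s'$. It is constant on each side of this interval. Hence $U'$ has supremum norm and total variation at most $Cs'$.

The marginal $\bar\kappa$ of $\kappa_i$ along $e$ is even and has scale $2/\Lambda$. Taylor's formula gives
$$\|\bar\kappa\star U-U\|_\infty\le\frac{Cs'}\Lambda\le\frac C\ell,\qquad\|\bar\kappa\star U-U\|_1\le\frac{Cs'}{\Lambda^2}\le\frac C{\Omega\ell}.$$
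Therefore $\|\bar\kappa\star U-U\|_2^2\le C\rho$.

The mass of $\kappa_i$ outside $\sigma B$ is smaller than any power of $1/\Omega$. By (5.9), on the support of $\chi_i$,
$$\theta_i-\varphi=(\bar\kappa\star U-U)(t)+O(\Omega^{-1/4}).$$
In particular, $\theta_i-\varphi$ is bounded there. On the same set, $F_+\le C\exp(-|x_i|/M)$. By Lemma A.2(i), the index contributes at most
$$C\exp(-|x_i|/M)\,\sigma^{d-1}(\rho+\sigma\Omega^{-1/2})\le C\exp(-|x_i|/M)\,\sigma^{d-1}\rho.$$
By convexity of $K$, each unit cube contains at most $C\sigma^{1-d}$ lattice points within $2\sigma$ of $\partial K$. Summing over unit cubes gives $C\rho$. This proves the second half of (5.6). □

### 5.5 Proof of Theorem 4.2: lower bounds

In this subsection $\Omega=(c_1\log n)^{1/\beta}$, where $c_1$ is large, and $s=\Omega/((\beta+1)\log\Omega)$. We first work on the line.

Let $w(x)=\int\exp(ix\xi-\cosh\xi)\,d\xi$. This function is real and even, and $w(0)>0$. Shifting the contour to $\operatorname{Im}\xi=\pm1$ gives $|w^{(j)}(x)|\le C_je^{-|x|}$. Let $\psi\ne0$ be a real odd Schwartz function with spectrum in $\{2\le|\xi|\le4\}$. For $\alpha\le1$ and a small fixed $\varepsilon>0$, put
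$$u(x)=\varepsilon\alpha\,\psi(\Omega x)\,w(sx).$$
Then $\int u=0$ and $\int u^2\asymp\alpha^2/\Omega$. Moreover,
$$|\mathcal Fu(\xi)|\le C\exp(-\cosh(\Omega/s))\le C\exp(-\Omega^{\beta+1}/2)\qquad\text{for }|\xi|\le\Omega.\tag{5.10}$$
We compare the densities proportional to $e^{-V}$ and to $e^{-V}+u=e^{-V}(1+q)$, where $q=ue^V$.

For the log-concave class, take $\alpha=s/\Omega$ and
$$V(x)=\sqrt{1+x^2}+\frac s2\int_{-\infty}^xP(\Omega y)\,dy.$$
Here $P$ is the distribution function whose density is proportional to $(1+x^2)^{-2}$. We have $V\le C+s|x|$, $|V'|\le s$, and
$$cs\Omega(1+\Omega^2x^2)^{-2}\le V''\le Cs\Omega.$$
It follows that $|q^{(j)}|\le C\varepsilon\alpha\Omega^j(1+\Omega^2x^2)^{-2}$ for $j\le2$. For small $\varepsilon$, we get $|q|\le1/2$ and $(\log(1+q))''\le2|q''|\le V''$. Both densities are thus log-concave.

For the unimodal class, take $\alpha=1$ and $V(x)=|x|+\arctan(\Omega|x|)$. Now $|q|\le1/2$ and, for $x\ne0$,
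$$|(\log(1+q))'|\le C\varepsilon\Omega/(1+\Omega^2x^2)\le|V'|.$$
Both densities are thus unimodal.

In either case $\int e^{-V}\asymp1$. After multiplication by the indicator of $[0,1]^{d-1}$, the two densities belong to the required class. Their squared Hellinger distance is at least $c\alpha^2/\Omega$, which is the claimed rate.

Let $v$ be the difference of the two densities of $Y_1$. By (5.10) and Assumption 1.2(ii), $\|v\|_2\le C\exp(-c\Omega^\beta)$. If $\mathbb E|\epsilon|^a<\infty$, then for every $T\ge1$,
$$\|v\|_1\le CT^{d/2}\|v\|_2+CT^{-a}.$$
Taking $T=n^{2/a}$ and $c_1$ large gives $\|v\|_1=o(1/n)$. The total variation distance between the laws of the two samples tends to zero, and Le Cam's two-point bound completes the proof. □

## A Appendix

The first lemma is the median-of-means bound, which goes back to Nemirovsky and Yudin (1983).

**Lemma A.1** *Under Assumption 1.1(i), if $f\le M$, every dictionary satisfies* $\mathbb E\max_\lambda\tau_\lambda^{-2}(\hat\alpha_\lambda-\int\phi_\lambda f)^2\le C$.

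PROOF: By (2.2), a block average errs by more than $x\tau_\lambda$ with probability at most $C/x^2$. If the median does so, then so do at least half of the blocks. This has probability at most $(C_1/x)^{m_\lambda}$. For $x\ge3C_1$, the sum over $\lambda$ is at most $(3C_1/x)^3\sum e^{-m_\lambda}$. Integrate this tail bound. □

**Lemma A.2** *Let $x\ge0$, $y>0$ and $v\in\mathbb R$.*

*(i) $D(y,ye^v)\le\frac12\max(y,ye^v)v^2$.*

*(ii) If $x\le y$, then $D(x,ye^v)\le2(y-x)+3D(y,ye^v)$.*

*(iii) If $|v|\le v_0$, then $D(x,ye^v)\le C(v_0)\{D(x,y)+yv^2\}$.*

PROOF: Part (i) is Taylor's formula for $D(y,ye^v)=y(e^v-1-v)$. For the other parts, use
$$D(x,ye^v)=D(x,y)+D(y,ye^v)+(y-x)v.$$
In (ii), $D(x,y)\le y-x$. The last term is at most $y-x$ if $v\le1$, and at most $2D(y,ye^v)$ if $v>1$. In (iii), the inequality $(\sqrt x-\sqrt y)^2\le D(x,y)$ gives $|y-x|\le D(x,y)+2\sqrt{yD(x,y)}$, and Young's inequality concludes. □

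In the next lemma, part (i) follows from Steiner's formula and from projection along $y$. Part (ii) is the rolling-ball lemma of Schütt and Werner (1990).

**Lemma A.3** *Let $K\subset kB$ be compact and convex.*

*(i) $|K+rB|-|K|\le C_dr(k+r)^{d-1}$ and $|K\setminus(K+y)|\le C_dk^{d-1}|y|$.*

*(ii) Suppose that $K$ contains a ball of radius $r_1$, and let $r\le r_1$. The points of $\partial K$ that lie on a ball of radius $r$ contained in $K$ carry at least a fraction $(1-r/r_1)^{d-1}$ of the surface area.*

The last lemma concerns a density that decays at exponential rate $s$ beyond a hyperplane. Near that hyperplane, the frequencies below $\Omega$ determine normal frequencies up to order $s\log\Omega$. Of the competing density $g$, only positivity and unit mass are used. Splitting the Cauchy kernel by means of a square is a classical device in the moment problem (Akhiezer, 1965).

**Lemma A.4** *Fix $\beta>0$, let $\Omega$ be large, and put*
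$$\ell=\log\Omega,\qquad\gamma=\min(\beta,1)/20,\qquad\sigma=\Omega^{\gamma-1},\qquad J=\lfloor\gamma\ell\rfloor.$$
*Let $f,g$ be probability densities such that $|\int(f-g)\phi|\le\exp(-\Omega^{\beta/2})\|\phi\|_2$ for all $\phi\in L^2$ with spectrum in $\Omega B$. Let $e$ be a unit vector, let $t=e\cdot(x-z)$, and suppose that $\int f\exp(st_+/2)\le2$ for some $s\in[0,\Omega\ell^2]$. Put*
$$\Lambda=\max(\Omega/4,Js/40),\qquad\Gamma=\{\lambda e+\xi':\ |\lambda|\le\Lambda,\ \xi'\perp e,\ |\xi'|\le\Omega/4\}.$$
*Let $\chi$ be supported in $z+4\sigma B$, with derivatives of each order $j$ bounded by $C_j\sigma^{-j}$. Then, for every $N$ and every $v\in L^1$ with spectrum in $\Gamma/2$,*
$$\Big|\int(f-g)\chi v\Big|\le C_N\Omega^{-N}\|\mathcal Fv\|_1.$$

PROOF: We may take $z=0$. Let $\kappa$ be the kernel of Section 5.4, and put $W(x)=\kappa(x)\exp(-t^2/\sigma^2)$. We shall show that, for every $N$,
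$$\sup_{\xi\in\Gamma}\Big|\int(f-g)W\exp(i\xi\cdot x)\,dx\Big|\le C_N\Omega^{-N}.\tag{A.1}$$
This suffices. Indeed, $\chi/W$ is again a smooth bump at scale $\sigma$, and $\Gamma/2$ is at distance at least $\Omega/8$ from the complement of $\Gamma$. Hence $\mathcal F(\chi v/W)$ has $L^1$ norm at most $C\|\mathcal Fv\|_1$, of which at most $C_N\Omega^{-N}\|\mathcal Fv\|_1$ lies outside $\Gamma$. Fourier inversion then gives the lemma.

Fix $\xi=\lambda e+\xi'\in\Gamma$. Let $\mu$ be the image of the measure $(f-g)\kappa\exp(i\xi'\cdot x)\,dx$ under $x\mapsto t$. If $P$ is a bounded function on $\mathbb R$ with spectrum in $[-\Omega/2,\Omega/2]$, the hypothesis gives
$$\Big|\int P\,d\mu\Big|\le C\exp(-\Omega^{\beta/2})\|P\|_\infty.\tag{A.2}$$
We must bound $\int\Psi\,d\mu$, where $\Psi(\zeta)=\exp(i\lambda\zeta-\zeta^2/\sigma^2)$.

If $\Lambda=\Omega/4$, then $\Psi$ is uniformly within $C\exp(-c\Omega^{2\gamma})$ of such a function $P$, and (A.1) follows. So assume that $\Lambda=Js/40>\Omega/4$. Put
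$$\eta=\Lambda\sigma^2,\qquad\omega=\frac\Omega{8J},\qquad q=\frac{Js}\Omega\in[10,\ell^3],\qquad t_j=4^{j+1}\eta,$$
and define
$$E(\zeta)=\prod_{j=1}^J\cos\Big(\omega\sqrt{(t_j-\zeta)(q^2t_j-\zeta)}\Big).$$
This function is entire, of exponential type at most $\Omega/8$, and real on $\mathbb R$. Note that $\omega q=s/8$ and $\Omega^{2\gamma}/16\le\Lambda\eta\le\ell^6\Omega^{2\gamma}$.

*Upper bound for $E$ on the real line.* The $j$-th factor has modulus at most $1$, unless $t_j<t<q^2t_j$. In that case it is at most $\exp(s\sqrt{t_jt}/8)$. Since $\sum_{t_j<t}\sqrt{t_j}\le2\sqrt t$, we obtain
$$E(t)^2\le\exp(st_+/2),\qquad\sup_{\mathbb R}E^2\le\exp(sq^2t_J/2)\le\exp(\Omega^{4\gamma}).$$
Apply (A.2) with $\xi'=0$ and $P=E^2$. As $4\gamma<\beta/2$, this gives $\int E^2\kappa g\le\int E^2\kappa f+1\le C$. Because $g\ge0$, it follows that for every $\xi'$,
$$\int E^2\,d|\mu|\le\int E^2\kappa\,(f+g)\le C.\tag{A.3}$$

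*Lower bound for $E$ off the real line.* Let $\zeta=y\pm i\eta$ with $|y|\le2\eta$. Put $w_j=(1-\zeta/t_j)(1-\zeta/(q^2t_j))$. Then $|w_j|^{1/2}\le8/7$, and
$$|\operatorname{Im}w_j|=\frac\eta{t_j}\Big(1+\frac{1-2y/t_j}{q^2}\Big)\ge\frac\eta{t_j}.$$
Hence $|\operatorname{Im}\sqrt{w_j}|\ge\eta/(3t_j)$. The argument $\omega qt_j\sqrt{w_j}$ of the $j$-th cosine thus has imaginary part of modulus at least $s\eta/24$. Since $s\eta\to\infty$,
$$|E(\zeta)|^2\ge\sinh(s\eta/24)^{2J}\ge\exp(2Js\eta/25)\ge\exp(3\Lambda\eta).\tag{A.4}$$

*The Cauchy transform.* Let $m(\zeta)=\int(\zeta-t)^{-1}d\mu(t)$. On the lines $\operatorname{Im}\zeta=\pm\eta$, we have $|m|\le C/\eta$. When also $|\operatorname{Re}\zeta|\le2\eta$, write
$$\frac1{\zeta-t}=\frac{1-E(t)^2/E(\zeta)^2}{\zeta-t}+\frac{E(t)^2}{E(\zeta)^2(\zeta-t)}.$$
The first term is entire in $t$, of type at most $\Omega/4$, and is bounded on $\mathbb R$ by $2\exp(\Omega^{4\gamma})/\eta$. By the Paley–Wiener theorem, (A.2) applies to it. The second term is controlled by (A.3) and (A.4). Therefore
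$$|m(\zeta)|\le C\eta^{-1}\exp(-3\Lambda\eta)\qquad\text{for }|\operatorname{Re}\zeta|\le2\eta,\ \operatorname{Im}\zeta=\pm\eta.$$

Finally, Cauchy's formula gives
$$\int\Psi\,d\mu=\frac1{2\pi i}\Big(\int_{\mathbb R-i\eta}-\int_{\mathbb R+i\eta}\Big)\Psi(\zeta)m(\zeta)\,d\zeta.$$
On these lines, $|\Psi(y\pm i\eta)|\le\exp(2\Lambda\eta-y^2/\sigma^2)$. For $|y|>2\eta$, we have $y^2/\sigma^2>4\Lambda\eta$. Splitting the integrals at $|y|=2\eta$, we conclude that
$$\Big|\int\Psi\,d\mu\Big|\le C\frac\sigma\eta\exp(-\Lambda\eta)\le C\exp(-\Omega^{2\gamma}/16).$$
This proves (A.1). □
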